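# The Price of Independence in Nonlinear CCA: A Sharp Worst-Case Exponent

Claude

*Autonomous unpublished manuscript*

## Abstract

Deep canonical correlation analysis (DCCA) requires the features of each view to be uncorrelated. Wang, Arora, Livescu and Bilmes (2016) suggested that exact or approximate independence might be a better constraint. We determine how much correlation this change can cost at the population level, when both views are constrained and the encoders are arbitrary and may use private randomness.

Fix $\rho\in(0,1)$, and suppose that $L$ uncorrelated features attain total correlation $\rho L$. As $L\to\infty$, the total correlation attainable by $L$ independent features is $L^{2\rho/(1+\rho)+o(1)}$ in the worst case. Allowing multi-information $\tau\le L$ in each view multiplies this value by $(1+\tau)^{(1-\rho)/(1+\rho)}$.

The extremal views are noisy Reed–Muller codewords, for which linear CCA is already optimal. To obtain the exact exponent for every $\rho$, we prove a comparison of all real moments $q\ge2$ of low-degree polynomials on these codes and on the Boolean cube.

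## 1 Introduction

In multi-view representation learning, two views of the same object are used to learn features for each of them. DCCA (Andrew et al., 2013) trains two encoders to maximize the total correlation between their outputs. To stop an encoder from repeating its best feature, it requires the outputs within each view to be uncorrelated.

Wang et al. (2016) tested this requirement. Dropping it, as their CorrAE model does, hurt performance considerably. Their conclusion proposes moving in the opposite direction and making the learned dimensions independent, or nearly so. The proposal is natural, since an uncorrelated feature can still be a deterministic function of the others.

The usual models suggest that independence is cheap. For Gaussian views with equal canonical correlations it costs nothing. For an idealization of the noisy MNIST benchmark of Wang et al., it costs at most a constant factor (Section 4). One might therefore expect that any good DCCA solution can be replaced by a comparably correlated independent one.

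We show that this is false, and we find the exact exponent of the loss. Our contributions are the following.

- We construct views on which linear CCA attains $\rho L$, while all encoders with independent outputs attain at most $L^{2\rho/(1+\rho)+o(1)}$. For $\rho=1/3$, the total falls from $L/3$ to $L^{1/2+o(1)}$. Keeping a constant fraction of it requires multi-information $\Omega(L)$.
- We show that no distribution is worse by more than a factor $L^{o(1)}$, for any multi-information budget up to $L$. This direction uses private randomness in the encoders.
- We extend hypercontractivity on Reed–Muller codes from even moments to all real moments $q\ge2$, losing only a factor of $4$.

Section 2 states the main results, Section 3 discusses earlier work, and Section 4 describes the examples. The proofs are in the appendices.

## 2 Multi-view feature learning with independence constraints

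**Notation.** The views $(\mathbf x,\mathbf y)$ are a random pair. An encoder is a measurable function of one view and a private random seed. The two seeds are independent of each other and of the data. We write $\mathbf f,\mathbf g\in\mathbb R^L$ for the outputs, and call $\mathbf f$ *white* if $\mathbb E\mathbf f=\mathbf 0$ and $\mathbb E\mathbf f\mathbf f^\top=\mathbf I$. The sum of singular values is $\|\cdot\|_*$, and $H$ denotes entropy. Logarithms are natural unless a base is shown. Throughout, $\rho\in(0,1)$ is fixed and

$$\theta=\frac{1-\rho}{1+\rho},\qquad 1-\theta=\frac{2\rho}{1+\rho}.$$

The positive constants $c,C$ and the meaning of "large $L$" depend only on $\rho$, unless stated otherwise.

### 2.1 Uncorrelated features

The unregularized population optimum of DCCA with unrestricted encoders is

$$\Theta_\infty=\sup\big\{\|\mathbb E\,\mathbf f\mathbf g^\top\|_*:\ \mathbf f,\mathbf g\text{ white}\big\}.$$

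We consider distributions on which this objective does well.

- **A1:** There are white deterministic encoders $\boldsymbol\phi(\mathbf x),\boldsymbol\psi(\mathbf y)\in\mathbb R^L$ with $\mathbb E\,\boldsymbol\phi^\top\boldsymbol\psi\ge\rho L$.

### 2.2 Independent and approximately independent features

We measure dependence by the multi-information

$$\mathcal M(\mathbf f)=\mathrm{KL}\big(P_{\mathbf f}\,\big\|\,P_{f_1}\otimes\cdots\otimes P_{f_L}\big),$$

which vanishes exactly when the coordinates are mutually independent. Adding a dependence budget $\tau$ to the DCCA constraints gives

$$\Theta_\tau=\sup\big\{\|\mathbb E\,\mathbf f\mathbf g^\top\|_*:\ \mathbf f,\mathbf g\text{ white},\ \mathcal M(\mathbf f)\le\tau,\ \mathcal M(\mathbf g)\le\tau\big\}.$$

**Theorem 1.** *For every large $L$ there are a finitely supported distribution of views and a number $1\le D\le\exp\big(C(\log\log L)^3\big)$ with the following properties.*

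*(a) $\Theta_\infty=\rho L$. This value is attained by the first $L$ input coordinates of each view, which satisfy **A1**.*

*(b) For every $\tau\ge0$,*

$$\Theta_\tau\le\frac{65}{\rho}\,L^{1-\theta}(D+\tau)^\theta .$$

*(c) Let $\mathbf f$ be a white encoder of $\mathbf x$ of any dimension at most $L^a$, with $\mathcal M(\mathbf f)\le\tau$. Then*

$$\sum_{i=1}^L\|\mathbb E\,x_i\mathbf f\|^2\le 2^{a+3}\lceil\log_2L\rceil\,(D+\tau).$$

**Theorem 2.** *Assume **A1**, let $L$ be large, and let $0\le\tau\le L$. There are white encoders, using private seeds, with $\mathcal M(\mathbf f),\mathcal M(\mathbf g)\le\tau$ and*

$$\mathbb E\,\mathbf f^\top\mathbf g\ge \frac{c\,L^{1-\theta}(1+\tau)^\theta}{\log^6L}.$$

Together the theorems give, uniformly in $0\le\tau\le L$,

$$\inf_{\text{distributions satisfying }\mathbf{A1}}\Theta_\tau\;=\;L^{\frac{2\rho}{1+\rho}+o(1)}\,(1+\tau)^{\frac{1-\rho}{1+\rho}}.\tag{1}$$

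**Interpretations.** Theorem 1 bounds the nuclear norm, while Theorem 2 is attained by the trace. So (1) holds whether or not a final CCA rotation follows the constrained layer.

Theorem 1 restricts neither the architecture nor the marginal laws of the features. It also applies when a reconstruction term is added to the objective, as in the DCCAE model of Wang et al.

Part (c) concerns downstream linear predictors. Its $i$th summand is the fraction of the variance of $x_i$ explained by linear regression on $\mathbf f$. The optimal encoder in (a) explains all $L$ of these variables perfectly. Independent features explain a total of only $L^{o(1)}$, even when there are polynomially many of them.

## 3 Related work

### 3.1 Constraints in nonlinear CCA

Population nonlinear CCA is a singular value problem for the conditional expectation operator (Lancaster, 1958; Michaeli et al., 2016). Several additional constraints have been studied.

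Blau and Michaeli (2016) replace orthogonality in spectral embeddings by unpredictability, and remark that independence would restrict the solutions further. Painsky et al. (2018) limit the information between a view and its features. Drach et al. (2026) bound maximal correlation when the features take few values. Independence has also been used to identify the sources of a generative model (Anderson et al., 2013; Lyu et al., 2021).

We know of no earlier worst-case bound on the correlation lost by making the features mutually independent.

### 3.2 The short code

The channel in Theorem 1 is the short code graph of Barak et al. (2012), who introduced it as a small-set expander with many large eigenvalues. We follow their analysis of its spectrum, which rests on the testing theorem of Bhattacharyya et al. (2010).

They transfer $(2,4)$-hypercontractivity from the cube to the code by bounded independence. That argument covers even moments. Our proof needs the moment $q=1+1/\rho$, so even moments give the exact exponent only for $\rho=1/3,1/5,\dots$.

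Kane and Meka (2013) prove an invariance principle for Lipschitz functions of low-degree polynomials on the code. Its error is additive, whereas we need multiplicative control of events of probability about $1/L$. Theorem 3 below supplies this control.

Our proof of it replaces small random steps by pseudorandom ones, an idea going back to Ajtai and Wigderson (1985). That a low-degree polynomial behaves simply over one small step is also central to Kane and Meka (2013) and Kelley and Meka (2022).

### 3.3 Rounding eigenfunctions

Theorem 2 begins with Gaussian threshold rounding. This technique comes from algorithms for unique games (Charikar et al., 2006; Chlamtac et al., 2006), where the exponent $\theta$ also appears (see also Khot et al., 2007). Higher-order Cheeger inequalities turn eigenfunctions into disjointly supported functions (Lee et al., 2012; Louis et al., 2012). We add the passage from disjoint supports to exact independence, and the trade-off with multi-information.

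## 4 Examples

We compare three distributions. The first two show why the loss is easy to overlook.

| Views | $\Theta_\infty$ | $\Theta_0$ |
|---|---|---|
| Gaussian, equal correlations | $\rho L$ | $\rho L$ |
| Shared class label | $L$ | at least $(L-1)/16$ |
| Noisy Reed–Muller codewords | $\rho L$ | $L^{2\rho/(1+\rho)+o(1)}$ |

### 4.1 Gaussian views

Let $(x_i,y_i)$, $i\le L$, be independent standard Gaussian pairs with correlation $\rho$. No pair of functions of the two views has correlation above $\rho$ (Lancaster, 1958). The coordinates are therefore optimal, and they are independent.

### 4.2 A shared class label

Suppose that each view determines a common label, uniform on $L+1$ classes. This idealizes noisy MNIST. Whitening the class indicators gives $\Theta_\infty=L$. The indicators have disjoint supports, so Lemma 5 in Appendix C gives $\Theta_0\ge(L-1)/16$.

### 4.3 Noisy Reed–Muller codewords

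The Gaussian views have enough entropy to support $L$ independent features. The class label has little entropy, but it offers rare events that occur in both views together. Our counterexample has neither property.

Let $n=2^m$. The Reed–Muller code $\mathrm{RM}(m,d)\subseteq\{0,1\}^n$ consists of the value tables of polynomials of degree at most $d$ on $\mathbb F_2^m$. We use two standard facts. For $d<m$, its dual is $\mathrm{RM}(m,m-d-1)$, which has minimum distance $2^{d+1}$. The bits of a uniform codeword are uniform and $2^d$-wise independent.

Draw $X$ uniformly from $\mathrm{RM}(m,d)$. Independently, draw a Poisson number, with mean $2^{d-1}\log(1/\rho)$, of independent uniform affine subspaces of $\mathbb F_2^m$ of codimension $d$. Add their indicators to $X$ modulo $2$ to obtain another codeword $Y$. The views are

$$\mathbf x=\big((-1)^{X_i}\big)_{i\le n},\qquad \mathbf y=\big((-1)^{Y_i}\big)_{i\le n}.\tag{2}$$

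We take $m=\lceil\log_2L\rceil$ and $d$ of order $(\log\log L)^2$. Each view then has entropy $D=L^{o(1)}$. Hence $L$ independent features carry on average at most $D/L$ nats each about their input. The following theorem lets us show that such features have average correlation $O((D/L)^\theta)$.

**Theorem 3.** *For every real $q\ge2$ there is a constant $C_q\ge1$ with the following property. If $k\ge m\ge2$ and $d\ge C_q\log^2k$, then every real polynomial $p$ of degree at most $k$ on $\{0,1\}^n$, $n=2^m$, satisfies*

$$\|p\|_{L^q(\mathrm{RM}(m,d))}\le4\,\|p\|_{L^q(\{0,1\}^n)},$$

*where both norms use the uniform probability measure.*

## 5 Conclusion

Replacing uncorrelatedness by independence can cost a polynomial factor in total correlation. Equation (1) gives the worst-case exponent, for exact independence and for every multi-information budget up to $L$. A guarantee that independent features retain a constant fraction of the DCCA optimum must therefore assume more about the data than large leading canonical correlations.

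The results are asymptotic, and our constants give no useful separation at the feature dimensions used by Wang et al. They concern correlation and linear prediction. In the example, the independent coefficient bits of the polynomial still determine the whole input, through a nonlinear decoder. We leave open whether the factor $L^{o(1)}$ in (1) is polylogarithmic.

## Appendix A. Moments of polynomials on Reed–Muller codes

In this appendix constants depend only on $q$, and functions on the cube are identified with multilinear polynomials. We write $\oplus$ for addition modulo $2$. The symbols $\mathbb E_b$ and $\|\cdot\|_{r,b}$ refer to a vector $z$ of independent Bernoulli($b$) bits.

We use three classical inequalities.

**Lemma 1.**

*(i) (A. A. Markov.) A real univariate polynomial $Q$ of degree at most $j$ on an interval of length $a$ satisfies $\max|Q'|\le(2j^2/a)\max|Q|$.*

*(ii) (Bonami, 1970.) For independent uniform signs $\epsilon_i$ and real $q\ge2$,*

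$$\Big\|\sum_Sc_S\prod_{i\in S}\epsilon_i\Big\|_q^2\le\sum_S(q-1)^{|S|}c_S^2 .$$

*(iii) (Rosenthal, 1970.) For independent centered variables $Z_i$ and $r\ge2$,*

$$\mathbb E\Big|\sum_iZ_i\Big|^r\le C_r\Big(\sum_i\mathbb E|Z_i|^r+\Big(\sum_i\mathbb EZ_i^2\Big)^{r/2}\Big).$$

By (i), a nonnegative $Q$ is at least half its maximum on some subinterval of length $a/(4j^2)$. In particular, its maximum is at most $8j^2$ times its average.

**Lemma 2.** *Let $P$ be multilinear of degree at most $j$, where $j\ge1$. Write $P(z)=\sum_Sc_S(b)\prod_{i\in S}(z_i-b)$.*

*(i) If $0<b_0\le1/2$ and $\beta=b_0/(32j^2)$, then for every $b\in[0,b_0]$,*

$$\sum_S\beta^{|S|}c_S(b)^2\le2\max_{0\le b'\le b_0}\mathbb E_{b'}P^2 .$$

*(ii) For every even $r\ge2$ and $b\in[0,1/2]$,*

$$\|P\|_{r,b}^2\le\sum_S(2rb^{2/r})^{|S|}c_S(b)^2 .$$

*Proof.* (i) The left side is a nonnegative polynomial $Q(b)$ of degree at most $2j$. It is at least half its maximum over $[0,b_0]$ on a subinterval of length $2\beta$, hence at some $b'\ge2\beta$. There $b'(1-b')\ge\beta$, so Parseval's identity gives $Q(b')\le\mathbb E_{b'}P^2$.

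(ii) Let $z'$ be an independent copy of $z$. By Jensen's inequality, replacing each $z_i-b$ by $z_i-z_i'$ does not decrease the norm. The new variables are symmetric, and their moments of even order $l\in[2,r]$ equal $2b(1-b)\le(2b)^{l/r}$.

Expanding the $r$th power shows that the norm again does not decrease if we replace $c_S$ by $|c_S|$ and $z_i-z_i'$ by $(2b)^{1/r}\epsilon_i$. Now apply Lemma 1(ii). ∎

**Proof of Theorem 3.** We compare two random walks. One uses independent bit flips and mixes on the cube. The other uses pseudorandom bit flips and stays in the code. The comparison is made through a smoothed version of $p^2$.

Assume $p\ne0$, and put $s=q/2$ and $r=4\lceil s\rceil+4$. We write $U\lesssim V$ for $U\le k^{C}V$, where $C$ depends only on $q$.

Let $w$ equal $0$ with probability $1/2$. Otherwise let it have independent Bernoulli($b$) bits, with $b$ uniform on $[0,1/2]$. Define

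$$\Phi(x)=\mathbb E_w\,p(x\oplus w)^2 .$$

Then $\Phi$ is positive and has degree at most $2k$. Moreover, by definition and by Jensen's inequality,

$$p^2\le2\Phi,\qquad \mathbb E_{\rm cube}\Phi^s\le\mathbb E_{\rm cube}|p|^q.\tag{3}$$

**Bounding $\Phi$ near a point.** The map $b\mapsto\mathbb E_b\,p(x\oplus z)^2$ is a polynomial of degree at most $2k$, nonnegative on $[0,1/2]$. Its average there is at most $2\Phi(x)$. Therefore

$$\max_{0\le b\le1/2}\mathbb E_b\,p(x\oplus z)^2\le64k^2\,\Phi(x).\tag{4}$$

The sum modulo $2$ of two independent Bernoulli vectors with parameters in $[0,1/2]$ is another such vector. So (4) also gives $\mathbb E_w\Phi(x\oplus w)\le64k^2\Phi(x)$.

Let $b_1=(512k^2)^{-2}$. Apply Lemma 2 to $p(x\oplus w\oplus\cdot)$, with $j=k$, $b_0=1/2$ and the fourth moment. Together with (4), this gives

$$\|p(x\oplus w\oplus\cdot)\|_{4,b}^2\le128k^2\,\Phi(x\oplus w)\qquad(b\le b_1).$$

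Fix $x$ and set $h(z)=\Phi(x\oplus z)/\Phi(x)$. Averaging over $w$ with Minkowski's inequality yields

$$h\ge0,\qquad h(0)=1,\qquad \|h\|_{2,b}\le2^{13}k^4\quad(b\le b_1).\tag{5}$$

**Decomposing one step.** Let $\lambda=2^{-\ell}$, where $\ell=\lceil C'\log_2k\rceil$ and $C'$ is sufficiently large in terms of $q$. None of the exponents hidden in $\lesssim$ will depend on $C'$.

Expand $h=\sum_Sc_S\prod_{i\in S}(z_i-\lambda)$ and put $\beta=b_1/(128k^2)$. We may assume $\lambda\le b_1$ and $2r\lambda^{2/r}\le\beta$. Lemma 2(i) and (5) give

$$\sum_S\beta^{|S|}c_S^2\lesssim1,\qquad\text{and hence}\qquad\sum_ic_i^2\lesssim1 .$$

Lemma 1(i), applied to $b\mapsto\mathbb E_bh$ on $[0,b_1]$, gives $|c_\emptyset-1|\lesssim\lambda$.

Let $R$ be the part of the expansion with $|S|\ge2$. For even $l\in[2,r]$, Lemma 2(ii) gives

$$\|R\|_{l,\lambda}^2\le(2l\lambda^{2/l}/\beta)^2\sum_S\beta^{|S|}c_S^2\lesssim\lambda^{4/l},\qquad\text{so}\qquad\mathbb E_\lambda R^l\lesssim\lambda^2.$$

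Put $\kappa=\lambda^{1/16}$ and $J=\{i:|c_i|>\kappa\}$. Then $|J|\lesssim\kappa^{-2}$ and $\sum_{i\in J}|c_i|\lesssim\kappa^{-1}$. Define

$$B=\sum_{i\in J}c_iz_i,\qquad A=\sum_{i\notin J}c_i(z_i-\lambda),\qquad W=h-1-B.$$

We have $W=a_0+A+R$ for a constant with $|a_0|\lesssim\lambda/\kappa$, and $\mathbb E_\lambda A^2\lesssim\lambda$. Lemma 1(iii) gives $\mathbb E_\lambda A^l\lesssim\lambda\kappa^2$ for $l\in\{4,r\}$. It also gives $\mathbb E_\lambda B^r\lesssim1$, after centering $B$.

Let $\mathcal E$ be the event that $z_i=1$ for some $i\in J$. Since $\mathbf 1_{\mathcal E}\le\sum_{i\in J}z_i$, we have $\mathbb E[\mathbf 1_{\mathcal E}A^2]\le\lambda|J|\,\mathbb EA^2$. Collecting these estimates,

$$\mathbb E[W^4+W^r]\lesssim\lambda\kappa^2,\qquad\mathbb EB^r\lesssim1,\qquad\Pr(\mathcal E)\lesssim\frac{\lambda}{\kappa^2},\qquad\mathbb E[\mathbf 1_{\mathcal E}W^2]\lesssim\frac{\lambda^2}{\kappa^2}.\tag{6}$$

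Only expectations of polynomials of degree at most $2kr$ were used. For large $C'$ we have $1/\lambda\ge\max(2kr,|J|)$. So (6) also holds when $z$ is replaced by any $(1/\lambda)$-wise independent Bernoulli($\lambda$) vector $\tilde z$.

**Bounding the error of one step.** Let $\pi(u)=su+\binom s2u^2+\binom s3u^3$, and define $\Delta$ by

$$h^s=(1+B)_+^s+\pi(W)+\Delta .$$

The first term depends on $|J|$ bits, and the second has degree at most $6k$. Each therefore has the same expectation under $z$ and $\tilde z$.

Outside $\mathcal E$ we have $B=0$ and $W\ge-1$, so $|\Delta|\le C(W^4+W^r)$. This follows from Taylor's theorem when $|W|\le1/2$, and from $r\ge\max(s,3)$ otherwise.

On $\mathcal E$, the mean value theorem gives $|\Delta|\le C|W|(1+|B|+|W|)^{r/4}$. By (6) and Hölder's inequality with exponents $2,4,4$, under either law,

$$\mathbb E|\Delta|\lesssim\lambda\kappa^2+\frac\lambda\kappa\Big(\frac\lambda{\kappa^2}\Big)^{1/4}\le2\lambda^{9/8}.$$

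For large $C'$ we also have $\mathbb E_\lambda h^s\ge c_\emptyset^s\ge1/2$. Increasing $C'$ if necessary, we conclude that for every $x$,

$$\mathbb E\,\Phi(x\oplus\tilde z)^s\le(1+\lambda/k)\,\mathbb E_\lambda\Phi(x\oplus z)^s.\tag{7}$$

**Iterating.** Take $\tilde z$ to be the coordinatewise product of $\ell$ independent uniform words of $\mathrm{RM}(m,\ell)$. It is a $(1/\lambda)$-wise independent Bernoulli($\lambda$) vector. It lies in $\mathrm{RM}(m,\ell^2)$, which is contained in $\mathrm{RM}(m,d)$ if $C_q$ is large enough.

Let $\tilde{\mathsf N}$ and $\mathsf N$ be the operators that average over shifts by $\tilde z$ and $z$. They commute and preserve pointwise inequalities. For $N=k/\lambda$, (7) therefore implies

$$\tilde{\mathsf N}^N\Phi^s\le e\,\mathsf N^N\Phi^s.$$

After $N$ independent steps, each bit has bias $(1-2\lambda)^N\le e^{-2k}\le1/n$. The resulting law has density at most $(1+1/n)^n\le e$ on the cube. So $\mathsf N^N\Phi^s\le e\,\mathbb E_{\rm cube}\Phi^s$ pointwise.

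The uniform law on the code is invariant under $\tilde{\mathsf N}$. Hence $\mathbb E_{\rm code}\Phi^s\le e^2\,\mathbb E_{\rm cube}\Phi^s$. By (3), the ratio of the norms in the theorem is at most $\sqrt2\,e^{2/q}\le4$. ∎

## Appendix B. Analysis of the counterexample

For $S\subseteq\mathbb F_2^m$, let $\omega(S)$ be the probability that a uniform affine subspace of codimension $d$ meets $S$ in an odd number of points. The following is Theorem 1 of Bhattacharyya et al. (2010), applied with degree $m-d-1$.

**Lemma 3.** *There is an absolute constant $\epsilon_1>0$ such that, if the indicator of $S$ has Hamming distance $j$ from $\mathrm{RM}(m,m-d-1)$, then $\omega(S)\ge\min\{j2^{-d-1},\epsilon_1\}$.*

The next lemma is the only place where the independence constraint enters.

**Lemma 4.** *Let $\mathbf x$ be finitely valued with entropy $D$, and let $\mathbf f$ be white with $\mathcal M(\mathbf f)\le\tau$. The functions $F_j(\mathbf x)=\mathbb E[f_j\mid\mathbf x]$ satisfy $\|F_j\|_2\le1$ and*

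$$\sum_j\|F_j\|_1^2\le4(D+\tau).$$

*Proof.* The first claim is Jensen's inequality. For the second, recall that the divergence from a product measure is at least the sum of the marginal divergences. Hence

$$\sum_jI(f_j;\mathbf x)\le\mathbb E\,\mathrm{KL}\Big(P_{\mathbf f\mid\mathbf x}\,\Big\|\,\bigotimes_jP_{f_j}\Big)=I(\mathbf f;\mathbf x)+\mathcal M(\mathbf f)\le D+\tau.$$

Let $P$ be the law of $f_j$ and $P_{\mathbf x}$ its conditional law. Then $F_j(\mathbf x)=\int u\,(dP_{\mathbf x}-dP)$. By Cauchy–Schwarz,

$$|F_j(\mathbf x)|\le\Big(\int\big(\sqrt{dP_{\mathbf x}}-\sqrt{dP}\big)^2\Big)^{1/2}\big(2\,\mathbb E[f_j^2\mid\mathbf x]+2\big)^{1/2}.$$

The integral is at most $\mathrm{KL}(P_{\mathbf x}\|P)$. Averaging over $\mathbf x$ and using Cauchy–Schwarz again gives $\|F_j\|_1^2\le4I(f_j;\mathbf x)$. ∎

**Proof of Theorem 1.** Use the views (2) with

$$m=\lceil\log_2L\rceil,\qquad q=1+\frac1\rho,\qquad k=m\Big\lceil\frac2{\log_2(1/\rho)}\Big\rceil,\qquad d=\lceil C_q\log^2k\rceil.$$

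Then $\rho^{k/2}\le1/n$. For large $L$ we also have $1/n<\rho$, $d\le m-2$ and $2^d\ge\max(k^2,k/\epsilon_1)$. Let $D$ be the entropy of one view. It satisfies

$$1\le D\le\sum_{i\le d}\binom mi\le(m+1)^d\le\exp\big(C(\log\log L)^3\big).$$

**Bounding the spectrum.** The law of $(\mathbf x,\mathbf y)$ is symmetric. Let $TF(\mathbf x)=\mathbb E[F(\mathbf y)\mid\mathbf x]$ and $\chi_S(\mathbf x)=\prod_{i\in S}x_i$.

Two sets define the same character on the code exactly when their indicators differ by a dual codeword. Choose a smallest set in each class. The resulting characters form an orthonormal basis. Every set of size at most $k$ is chosen, because the dual distance exceeds $2k$.

The generating function of the Poisson law gives

$$T\chi_S=\rho^{\,2^d\omega(S)}\chi_S .$$

In particular, $T$ is positive semidefinite. By Lemma 3, a chosen set with $|S|>k$ has eigenvalue at most $\rho^{k/2}\le1/n$.

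A given point lies in the random subspace with probability $2^{-d}$. Two given distinct points both lie in it with probability at most $2^{-2d}$. For $1\le|S|\le k$, the probability of exactly one intersection therefore gives

$$2^d\omega(S)\ge|S|-|S|(|S|-1)2^{-d}>|S|-1 .$$

So singletons have eigenvalue exactly $\rho$, and all other nonconstant characters have smaller eigenvalues. Thus $\mathbb E\,\mathbf f\mathbf g^\top$ has spectral norm at most $\rho$ for all white encoders. It equals $\rho\mathbf I$ for the first $L$ coordinates, which are white. This proves (a).

**Bounding the correlation of one feature.** For a function $F$ on the code, put

$$p=\sum_{|S|\le k}\rho^{|S|}\hat F(S)\chi_S,\qquad Q=\langle F,p\rangle=\sum_{|S|\le k}\rho^{|S|}\hat F(S)^2 .$$

Since $q-1=1/\rho$, Theorem 3 and Lemma 1(ii) give $\|p\|_q\le4\sqrt Q$ on the code. The exponent conjugate to $q$ is $1+\rho$. Hölder's inequality therefore gives $Q\le16\|F\|_{1+\rho}^2$. With the eigenvalue bounds, this yields

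$$\langle F,TF\rangle\le\frac{16}\rho\|F\|_{1+\rho}^2+\frac1n\|F\|_2^2 .\tag{8}$$

**Bounding the total correlation.** Let $\mathbf f,\mathbf g$ be feasible for $\Theta_\tau$. Let $F_j$ and $G_j$ be their conditional means given their own views. Interpolation gives

$$\|F_j\|_{1+\rho}\le\|F_j\|_1^\theta\|F_j\|_2^{1-\theta}\le\|F_j\|_1^\theta.$$

By (8), Lemma 4 and concavity,

$$\sum_j\langle F_j,TF_j\rangle\le\frac{16}\rho L^{1-\theta}\big(4(D+\tau)\big)^\theta+1\le\frac{65}\rho L^{1-\theta}(D+\tau)^\theta .$$

The same bound holds for the $G_j$. The seeds are independent, so $\mathbb Ef_ig_j=\langle T^{1/2}F_i,T^{1/2}G_j\rangle$. The inequality $\|\mathbf A^\top\mathbf B\|_*\le\|\mathbf A\|_F\|\mathbf B\|_F$ now proves (b).

**Bounding linear prediction.** The coordinates of $\mathbf x$ are $2m$-wise independent. So Lemma 1(ii) gives $\|\mathbf v^\top\mathbf x\|_{2m}\le\sqrt{2m}\,\|\mathbf v\|$ for every $\mathbf v$. By duality and interpolation,

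$$\sum_i(\mathbb E\,x_if_j)^2\le2m\|F_j\|_{2m/(2m-1)}^2\le2m\big(\|F_j\|_1^2\big)^{1-1/m}.$$

Sum over the at most $L^a$ features. By Lemma 4 and concavity, the total is at most $2m\,L^{a/m}\cdot4(D+\tau)$. Since $L^{1/m}\le2$, this proves (c). ∎

## Appendix C. Construction of independent features

We first show that disjoint supports are almost as good as independence.

**Lemma 5.** *Let $\mathbf u(\mathbf x),\mathbf v(\mathbf y)\in\mathbb R^L$ each have at most one nonzero coordinate almost surely. Suppose that $\mathbb Eu_j^2,\mathbb Ev_j^2\le\Lambda$ for all $j$. Then there are white encoders, each with independent coordinates, such that*

$$\mathbb E\,\mathbf f^\top\mathbf g\ge\frac1{16}\Big(\frac{\mathbb E\,\mathbf u^\top\mathbf v}\Lambda-1\Big).$$

*Proof.* Let $p_j=\Pr(u_j\ne0)$. Then $\sum_jp_j\le1$, so $\prod_j(1-p_j/2)\ge1/2$. The product law

$$Q=\bigotimes_j\Big(\tfrac12\delta_0+\tfrac12P_{u_j}\Big)$$

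therefore dominates $P_{\mathbf u}/4$, both at the origin and on each punctured coordinate axis.

With probability $1/4$, let $\tilde{\mathbf u}=\mathbf u$. Otherwise draw $\tilde{\mathbf u}$ independently from the probability law $(4Q-P_{\mathbf u})/3$. Then $\tilde{\mathbf u}$ has law $Q$. Construct $\tilde{\mathbf v}$ in the same way with the other seed, so that

$$\mathrm{Cov}(\tilde u_j,\tilde v_j)=\tfrac1{16}\mathrm{Cov}(u_j,v_j).$$

With $p_j'=\Pr(v_j\ne0)$, Cauchy–Schwarz gives

$$\sum_j|\mathbb Eu_j\,\mathbb Ev_j|\le\Lambda\sum_j\sqrt{p_jp_j'}\le\Lambda.$$

Finally, center each coordinate, add independent Gaussian noise to raise its variance to $\Lambda$, and divide by $\sqrt\Lambda$. ∎

For approximate independence we also need the following inequality.

**Lemma 6** (Rudelson, 1999). *For vectors $h_1,\dots,h_L$ in a Hilbert space, $L\ge2$, and independent uniform signs $\epsilon_j$,*

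$$\mathbb E\Big\|\sum_j\epsilon_j\,h_j\otimes h_j\Big\|\le C\sqrt{\log L}\,\max_j\|h_j\|\,\Big\|\sum_jh_j\otimes h_j\Big\|^{1/2},$$

*where $C$ is absolute.*

This is the finite-dimensional inequality applied in the span of the vectors. For independent random vectors with $\|h_j\|^2\le M$, symmetrization and the arithmetic–geometric mean inequality turn it into

$$\mathbb E\Big\|\sum_jh_j\otimes h_j\Big\|\le2\Big\|\sum_j\mathbb E\,h_j\otimes h_j\Big\|+CM\log L.\tag{9}$$

**Proof of Theorem 2.** Fix $\mu\in[1/(8L),\,1/\log^2L]$, to be chosen later. Define $t$ by $\Pr(N>t)=\mu$ for a standard Gaussian $N$. For large $L$ we have $4\le t^2\le2\log(1/\mu)$.

Write the encoders in **A1** as $\boldsymbol\phi=\sqrt L\,r_x\hat{\boldsymbol\phi}$ and $\boldsymbol\psi=\sqrt L\,r_y\hat{\boldsymbol\psi}$. Here $r_x,r_y\ge0$, and $\hat{\boldsymbol\phi},\hat{\boldsymbol\psi}$ are unit vectors.

Let $R_x$ be $r_x$ rounded down to an integer power of two if $r_x\ge\mu$, and let $R_x=0$ otherwise. Define $R_y$ likewise. Then

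$$\mathbb ER_x^2\le1,\qquad\mathbb E\big[R_x^2\hat{\boldsymbol\phi}\hat{\boldsymbol\phi}^\top\big]\preceq\mathbf I/L,\qquad H(R_x)\le C\log L.\tag{10}$$

The entropy bound holds because the possible values of $R_x$, listed in increasing order, have an index with mean $O(\log L)$. The same bounds hold for the second view.

For $\mathbf w\sim\mathcal N(\mathbf 0,\mathbf I_L)$, define

$$a_{\mathbf w}(\mathbf x)=\mu^{-1/2}R_x\mathbf 1\{\mathbf w^\top\hat{\boldsymbol\phi}>t\},\qquad b_{\mathbf w}(\mathbf y)=\mu^{-1/2}R_y\mathbf 1\{\mathbf w^\top\hat{\boldsymbol\psi}>t\}.$$

Call $\mathbf w$ *good* if $\|a_{\mathbf w}\|_2^2$ and $\|b_{\mathbf w}\|_2^2$ are at most $\Lambda=C_0\log^2L$, where $C_0$ is a large constant.

**Bounding the Gaussian kernel.** For standard Gaussians $N,N'$ with correlation $s$, the Hermite expansion gives

$$K(s):=\frac{\Pr(N>t,\,N'>t)}\mu-\mu=\sum_{j\ge1}\kappa_js^j,\qquad\kappa_j\ge0,\qquad\sum_j\kappa_j\le1.$$

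For $s=\rho$, the joint density on $[t,t+1/t]^2$ is at least $ce^{-t^2/(1+\rho)}$. Since $e^{-t^2/2}\ge\mu$,

$$K(\rho)\ge\frac{c\mu^\theta}{\log(1/\mu)}-\mu.\tag{11}$$

**Bounding the correlation of one rounded feature.** Fix $(\mathbf x,\mathbf y)$. Let $\Pi$ project onto a plane containing $\hat{\boldsymbol\phi}(\mathbf x)$ and $\hat{\boldsymbol\psi}(\mathbf y)$. Condition on a value of $\Pi\mathbf w$ with norm at most $4t$.

If an input $\mathbf x'$ satisfies $\|\Pi\hat{\boldsymbol\phi}(\mathbf x')\|\le1/(4t^2)$, then $\mathbf w^\top\hat{\boldsymbol\phi}(\mathbf x')>t$ has conditional probability at most $\Pr(N>t-1/t)\le C\mu$. By (10) and Markov's inequality, the remaining inputs contribute at most $32t^4/L$ to $\mathbb ER_x^2$. Therefore

$$\mathbb E\big[\|a_{\mathbf w}\|_2^2\,\big|\,\Pi\mathbf w\big]\le C+\frac{32t^4}{L\mu}\le\frac\Lambda4 .$$

The same holds for $b_{\mathbf w}$. So $\mathbf w$ is good with conditional probability at least $1/2$.

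Let $s=\hat{\boldsymbol\phi}(\mathbf x)^\top\hat{\boldsymbol\psi}(\mathbf y)$. The two threshold events at $(\mathbf x,\mathbf y)$ depend only on $\Pi\mathbf w$, and $\Pr(\|\Pi\mathbf w\|>4t)=e^{-8t^2}\le\mu^2$. Hence both events occur and $\mathbf w$ is good with probability at least $\mu K(s_+)/2$.

We also have $4R_xR_y\ge r_xr_y-\mu(r_x+r_y)$. Averaging over the data gives

$$\gamma:=\mathbb E_{\mathbf w}\big[\mathbf 1_{\rm good}\,\mathbb E\,a_{\mathbf w}b_{\mathbf w}\big]\ge\tfrac18\big(\mathbb E[r_xr_yK(s_+)]-2\mu\big).$$

The function $s\mapsto K(s_+)$ is convex, nondecreasing and zero at $0$. Its tangent at $\rho$ thus has nonnegative slope and nonpositive intercept. By **A1**, $\mathbb E[r_xr_ys]\ge\rho$ and $\mathbb E[r_xr_y]\le1$. Bounding the function by its tangent gives $\mathbb E[r_xr_yK(s_+)]\ge K(\rho)$.

Since $\mu\to0$ and $\theta<1$, (11) now yields, for large $L$,

$$\gamma\ge\frac{c\mu^\theta}{\log L},\qquad\gamma\ge10\mu.\tag{12}$$

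**The case $\tau\le\log^2L$.** Take $\mu=1/(8L)$ and draw $\mathbf w_1,\dots,\mathbf w_L$ independently. Set

$$u_j=a_{\mathbf w_j}\,\mathbf 1\{\mathbf w_j\text{ good}\}\prod_{i\ne j}\mathbf 1\{\mathbf w_i^\top\hat{\boldsymbol\phi}\le t\},$$

and define $v_j$ likewise. Each of $\mathbf u,\mathbf v$ has at most one nonzero coordinate.

For fixed data, the vectors $\mathbf w_i$ with $i\ne j$ cross neither threshold with probability at least $1-2L\mu=3/4$. So some realization of the vectors has $\mathbb E\,\mathbf u^\top\mathbf v\ge3L\gamma/4$.

Lemma 5 and (12) give exactly independent features with total correlation at least $cL^{1-\theta}/\log^3L$. This suffices, since $(1+\tau)^\theta\le2\log^2L$.

**The case $\log^2L<\tau\le L$.** Take $\mu=\tau/(L\log^2L)$ and draw $\mathbf w_1,\dots,\mathbf w_L$ as before. With independent private Bernoulli($\mu$) bits $\xi_j$, set

$$u_j=\mathbf 1\{\mathbf w_j\text{ good}\}\,\mu^{-1/2}R_x\sigma_j,\qquad\sigma_j=\mathbf 1\{\mathbf w_j^\top\hat{\boldsymbol\phi}>t\}-\xi_j .$$

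Define $v_j$ likewise with the other seed. For fixed vectors $\mathbf w_j$, the conditional mean of $u_j$ given $\mathbf x$ is

$$h_j=\mathbf 1\{\mathbf w_j\text{ good}\}\,(a_{\mathbf w_j}-\sqrt\mu\,R_x),\qquad\|h_j\|_2^2\le2\Lambda .$$

We show that one realization of the vectors controls the correlation, the covariance and the entropy simultaneously.

*Correlation.* As functions of the $\mathbf w_j$, the numbers $Z_j=\mathbb Eu_jv_j$ are independent, and $|Z_j|\le2\Lambda$. In the expansion of $Z_j$, the main term is nonnegative with mean $\gamma$. Each of the other three terms has mean absolute value at most $\mu$.

By (12), $\mathbb E_{\mathbf w}Z_j\ge\gamma/2$ and $\mathbb E_{\mathbf w}Z_j^2\le4\Lambda\gamma$. Chebyshev's inequality gives $\sum_jZ_j\ge L\gamma/4$, except with probability at most $64\Lambda/(L\gamma)=o(1)$.

*Covariance.* For a square-integrable function $F$ of $\mathbf x$, dropping the indicator of goodness gives

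$$\mathbb E_{\mathbf w}\langle h_1,F\rangle^2\le\sum_{j\ge1}\kappa_j\big\|\mathbb E[FR_x\hat{\boldsymbol\phi}^{\otimes j}]\big\|^2\le\frac{\|F\|_2^2}L .$$

To check the last step, view a unit tensor $\mathbf A$ of order $j$ as a matrix with $L$ columns. Then $|\langle\mathbf A,\hat{\boldsymbol\phi}^{\otimes j}\rangle|\le\|\mathbf A\hat{\boldsymbol\phi}\|$, and (10) gives $\mathbb E[R_x^2\|\mathbf A\hat{\boldsymbol\phi}\|^2]\le1/L$. Now apply Cauchy–Schwarz and maximize over $\mathbf A$.

By (9), the Gram matrix of $h_1,\dots,h_L$ has expected spectral norm at most $C\log^3L$. The private bits add at most $\mathbf I$ to $\mathbb E\,\mathbf u\mathbf u^\top$. So for $\Gamma=C\log^3L$ with $C$ large, with probability at least $3/4$,

$$\mathbb E\,\mathbf u\mathbf u^\top\preceq\Gamma\mathbf I,\qquad\mathbb E\,\mathbf v\mathbf v^\top\preceq\Gamma\mathbf I .$$

*Entropy.* When $\mathbf w_j$ is random, $\sigma_j$ is independent of $\mathbf x$ and is nonzero with probability at most $2\mu$. Conditioning reduces entropy, so by (10),

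$$H(u_j\mid\mathbf w_j)\le H(R_x\sigma_j)\le H(\sigma_j)+2\mu H(R_x)\le C\mu\log L .$$

The sum over $j$ is at most $C\tau/\log L$. Thus, with probability $1-o(1)$ over the vectors, both $\sum_jH(u_j)$ and $\sum_jH(v_j)$ are at most $\tau/2$.

*Whitening.* Fix vectors with all three properties. Factor

$$\Gamma\mathbf I-\mathrm{Cov}(\mathbf u)=\sum_{i\le L}\mathbf z_i\mathbf z_i^\top.$$

Let $\boldsymbol\zeta$ be a fresh private vector. It equals $\mathbf 0$ with probability $1-\epsilon$, and each of $\pm\sqrt{L/\epsilon}\,\mathbf z_i$ with probability $\epsilon/(2L)$. Then

$$\mathbf f=\Gamma^{-1/2}(\mathbf u-\mathbb E\mathbf u+\boldsymbol\zeta)$$

is white. Since $H(\boldsymbol\zeta)\to0$ as $\epsilon\to0$, for small $\epsilon$ we have

$$\mathcal M(\mathbf f)\le\sum_jH(f_j)\le\tau/2+LH(\boldsymbol\zeta)\le\tau .$$

Construct $\mathbf g$ in the same way. Using $\|\mathbb E\mathbf u\|^2,\|\mathbb E\mathbf v\|^2\le\Gamma$ and (12), we obtain

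$$\mathbb E\,\mathbf f^\top\mathbf g\ge\frac{L\gamma}{4\Gamma}-1\ge\frac{cL\mu^\theta}{\log^4L}\ge\frac{c'L^{1-\theta}(1+\tau)^\theta}{\log^6L}.\qquad∎$$
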